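# Generic identifiability of polynomial random matrix models from a single spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free probability computes the limiting spectrum of a self-adjoint polynomial in deterministic and Gaussian random matrices. We study the converse problem for an arbitrary polynomial whose limiting spectrum depends on the deterministic matrices. We assume that these matrices consist of $k$ unknown diagonal blocks of a fixed size, repeated in unknown proportions, and that $k$ exceeds an explicit threshold. We prove that, outside an algebraic hypersurface of parameters and among models with at most $k$ blocks, the spectrum determines the proportions, and determines the blocks up to the symmetries of the polynomial. For one Hermitian matrix with $k$ distinct eigenvalues, the only ambiguities are a polynomial change of variable and isometries of the line. For almost every polynomial of large enough degree in two or more deterministic matrices, the only ambiguity at almost every parameter is unitary conjugation.

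Moreover, for complex Gaussian noise and the same generic parameters, the global minimizer of the mean Cauchy noise loss of one sample of dimension $d$ recovers the parameters, up to these symmetries, at the rate $1/d$. The proof reads the parameters from the residues of the Cauchy transform on all sheets of its Riemann surface.

## 1. Introduction

Let $P$ be a self-adjoint noncommutative polynomial, let $A_1,\dots,A_m$ be deterministic matrices, and let $S_1,\dots,S_n$ be independent Gaussian matrices. Given the $A_j$, one can compute the limiting eigenvalue distribution of
$$W=P(A_1,\dots,A_m,S_1,\dots,S_n)$$
for every $P$ [5, 23]. Hayase [11] asked for a general method in the opposite direction, from the eigenvalues of one sample of $W$ to the $A_j$. He introduced the Cauchy noise loss for this purpose, and proved that its empirical and deterministic versions are uniformly close.

A fitted spectrum gives the true parameters only if the spectrum determines them. This is known for sums, products and a few related models. We treat all polynomials.

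**Moments or Residues.** Free deconvolution rests on a triangular structure: each new moment of the observation involves one new moment of the signal. For a polynomial of degree $D$, the $j$-th moment involves traces of words of length up to $Dj$, and this structure is lost. Uniqueness can also fail badly, since the law of a free commutator does not see the odd free cumulants of the signal [16].

We therefore consider signals made of finitely many blocks $y_i$, occurring in proportions $\alpha_i$. The Cauchy transform $G$ of the limiting spectrum is then algebraic, and for a known constant $c$,
$$\big(G(z)-z^{-1}\big)\,dz=c\sum_i\alpha_i\,d\log F_i+dQ .$$
Here $Q$ and the $F_i$ are algebraic functions, and $F_i$ is a determinant attached to the block $y_i$. The residues of this differential are rational combinations of the $\alpha_i$. For generic proportions, we show that they determine first the $\alpha_i$ and then each $F_i$.

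**Symmetries.** Some ambiguities are built into $P$. For instance, $i(AS-SA)$ is unchanged when a scalar is added to $A$. We show that, at generic parameters with enough blocks, every coincidence of spectra comes from such a symmetry, valid for all signals at once.

**Our Contribution.** Assume that the spectrum is not independent of the signal, that the number $k$ of blocks is at least an explicit $k_0$, and that the true parameter is generic. Competing parameters are arbitrary, with at most $k$ blocks of the same size.

Our main result is that, for every polynomial, the spectrum determines the proportions exactly and the blocks up to symmetries (Theorem 4.1).

The second result classifies the symmetries for one Hermitian matrix (Theorem 4.2).

The third shows that almost every polynomial of large degree in several matrices determines each block up to unitary conjugation (Theorem 4.3).

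The last gives the rate $1/d$ for the estimator of [11], for every polynomial in complex Gaussian matrices (Theorem 4.4).

Section 6 shows that finite support, genericity and a threshold depending on $P$ are all needed.

## 2. Related Work

Recovery of a spectrum from a free sum or product is studied by moments [19], by fitting the Marchenko–Pastur equation [9], and by subordination [3]. Finitely supported covariance spectra with unknown proportions are treated in [17]. The closest result is by Hayase [12], who proves identifiability of the compound Wishart and signal-plus-noise models at all parameters. His proofs use the special form of these two models. We know of no earlier identifiability theorem for general polynomials.

Several of our tools are known. Algebraicity of Cauchy transforms is studied in [2, 21], and [21] also shows that the masses of atoms obey arithmetic constraints. Formula (5.2) below is a form of the usual variational formula for log-determinants; see [10, 14]. Separating logarithms of algebraic functions by their residues is a classical device of differential algebra, as in [4]. Generic identifiability is a standard notion for latent structure models [1], and Theorem 4.1 is similar in spirit to the reconstruction of point sets from unlabelled distances [7]. The dimension count in Theorem 4.3 is of the type used in [22].

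## 3. Random Matrix Models

**Basic Notation.** We write $\operatorname{tr}$ for the normalized trace and $\mathfrak S_k$ for the symmetric group. The symbols $s_1,\dots,s_n$ denote free standard semicircular elements. A *configuration* on a set is a finitely supported complex measure of total mass one.

### 3.1. Polynomial models

**Definition 3.1.** Let $P(a_1,\dots,a_m,s_1,\dots,s_n)$ be a self-adjoint $\kappa\times\kappa$ matrix of noncommutative polynomials in self-adjoint variables. Its *model* is $W=P(A,S)$, where $A=(A_1,\dots,A_m)$ is a tuple of deterministic Hermitian $d\times d$ matrices, and $S_1,\dots,S_n$ are independent GUE matrices with entries of variance $1/d$.

Ginibre matrices and non-Hermitian deterministic matrices are included through their real and imaginary parts. Rectangular matrices with rational aspect ratios are included by cutting them into squares.

**Definition 3.2.** Fix a block size $\ell$, and put $Y=M_\ell(\mathbb C)^m$ and
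$$\Theta_k=\Big\{\theta=(\alpha,y)\in\mathbb C^k\times Y^k \;\Big|\; \sum_i\alpha_i=1\Big\}.$$
Let $\Theta_k^+$ be the Zariski dense subset where all $\alpha_i\ge0$ and all $y_i$ are Hermitian tuples. For $\theta\in\Theta_k^+$, let $a=\bigoplus_i y_i$, with the trace $\tau=\sum_i\alpha_i\operatorname{tr}$, be free from $s$. We denote by $\mu_\theta$ the distribution of $P(a,s)$.

If $A$ is unitarily equivalent to $\bigoplus_i y_i\otimes I_{d_i}$ and $\ell d_i/d\to\alpha_i$, then $\mu_\theta$ is the limiting spectral distribution of $W$. If $\ell d_i/d=\alpha_i$, it is the law of the free deterministic equivalent [23]. Zero weights are allowed, so $\Theta_k^+$ contains the models with fewer blocks.

Identify $\theta$ with the configuration $\rho=\sum_i\alpha_i\delta_{y_i}$. By the free Wick formula, the $j$-th moment of $\mu_\theta$ is a polynomial in the numbers $\int\operatorname{tr}w(y)\,d\rho(y)$, where $w$ runs over words. Hence
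$$m_j(\rho)=\int M_j\,d\rho^{\otimes n_j}\tag{3.1}$$
for some $n_j\geq1$ and a symmetric polynomial $M_j$ on $Y^{n_j}$. This formula defines $m_j$ for all configurations on $Y$.

We call the model *trivial* if all the $m_j$ are constant. **We assume throughout that it is not trivial.**

**Notation 3.3.** Suppose that $P$ is a sum of $T$ monomials with matrix coefficients, of degree at most $D$, where $D\ge2$. Put
$$N=\kappa+(D-1)\kappa T,\qquad r=\binom{N\ell+m\ell^2}{N\ell},\qquad n_0=4N^2+5,\qquad k_0=r^2+n_0 .$$
Thus $r$ is the dimension of the space of polynomials of degree at most $N\ell$ on $Y$.

### 3.2. Cauchy noise loss

Fix $\gamma>0$, and put $K_\gamma(x)=\gamma/(\pi(x^2+\gamma^2))$. The *Cauchy cross-entropy* of [11] is
$$H_\gamma(\nu,\mu)=-\int (K_\gamma*\nu)(x)\,\log (K_\gamma*\mu)(x)\,dx .$$
When $\nu$ is an empirical spectral distribution, this is the mean of the Cauchy noise loss.

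## 4. Identification and Estimation

The proofs of the following theorems are given in Sections 5.4 and 5.5.

**Theorem 4.1.** *There are a polynomial map $q$ from $Y$ to a vector space of dimension at most $r$, and an algebraic group $\mathcal G$ of linear automorphisms of that space, both independent of $k$, with the following properties. Write $\theta'\sim\theta$ if, after relabelling the blocks of $\theta'$, there is one $g\in\mathcal G$ such that*
$$\alpha_i'=\alpha_i,\qquad q(y_i')=g\,q(y_i)\qquad(i=1,\dots,k).$$

1. *For every $k$ and all $\theta,\theta'\in\Theta_k^+$, if $\theta'\sim\theta$ then $\mu_{\theta'}=\mu_\theta$.*
2. *For every $k\ge k_0$ there is a nonzero polynomial $\Delta$ on $\Theta_k$ such that, for all $\theta,\theta'\in\Theta_k^+$ with $\Delta(\theta)\neq0$, if $\mu_{\theta'}=\mu_\theta$ then $\theta'\sim\theta$.*

The map $q$ records what the model sees of a block, and $\mathcal G$ is its symmetry group. Both are constructed in Section 5.2. The set $\{\Delta=0\}$ is Lebesgue null in $\Theta_k^+$. By the Schwartz–Zippel lemma, $\Delta(\alpha,\cdot)$ is a nonzero polynomial for all but a fraction $O(1/d)$ of the weights $\alpha_i=\ell d_i/d$. So the theorem also applies to finite matrices.

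In the next two theorems, and in Theorem 4.4, we allow $\Delta$ to be multiplied by further nonzero polynomials.

**Theorem 4.2 (One matrix).** *Let $m=\ell=1$, and let $\mu_\rho$ be the law of $P(a,s)$ when $a$ has law $\rho$. There are a nonconstant real polynomial $f$ and a group $\mathcal H$ of isometries of $\mathbb R$ with the following properties.*

1. *The group $\mathcal H$ is trivial, or generated by one reflection, or the group of all translations, or the group of all isometries.*
2. *If $\rho,\rho'$ are compactly supported probability measures and $f_*\rho'=h_*f_*\rho$ for some $h\in\mathcal H$, then $\mu_{\rho'}=\mu_\rho$.*
3. *The converse holds if $k\ge k_0=5N^2+2N+6$, the measure $\rho$ is given by $\theta\in\Theta_k^+$ with $\Delta(\theta)\ne0$, and $\rho'$ has at most $k$ support points.*
4. *If the polynomials $x\mapsto m_j(\delta_x)$ generate the field $\mathbb C(x)$, then $f(x)=x$ and $\mathcal H$ is trivial.*

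**Theorem 4.3 (Typical polynomials).** *Let $\kappa=1$, $n\ge1$ and $D\ge(m+2)\ell^2$, and assume $m\ge2$ or $\ell=1$. For almost every self-adjoint $P$ of degree at most $D$, every $k\ge k_0$ and almost every $\theta\in\Theta_k^+$, the following holds. If $\theta'\in\Theta_k^+$ and $\mu_{\theta'}=\mu_\theta$, then after relabelling, $\alpha'=\alpha$ and each tuple $y_i'$ is unitarily conjugate to $y_i$.*

For $B>0$, let $\Theta^B\subset\Theta_k^+$ be the set where all the matrices have norm at most $B$.

**Theorem 4.4 (Estimation).** *Let $k\ge k_0$ and $\gamma>0$, and let $\theta\in\Theta^B$ have positive weights and $\Delta(\theta)\ne0$. Let $A$ be unitarily equivalent to $\bigoplus_i y_i\otimes I_{d_i}$, where $d=\ell\sum_i d_i$ and $\ell d_i/d=\alpha_i+O(1/d)$. Let $\nu_d$ be the empirical spectral distribution of one sample of $W$, and let $\hat\theta_d$ be a measurable choice of minimizer of $\vartheta\mapsto H_\gamma(\nu_d,\mu_\vartheta)$ on $\Theta^B$. Then*
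$$\operatorname{dist}(\hat\theta_d,[\theta])=O_{\mathbb P}(1/d),\qquad [\theta]:=\{\theta'\in\Theta_k^+\mid\theta'\sim\theta\}.$$

## 5. Theory

### 5.1. A logarithmic formula

**Lemma 5.1.** *There is an $N\times N$ pencil $L=\Lambda(a)+\sum_tJ_t\otimes s_t$, with $\Lambda$ affine, such that $(\operatorname{Tr}\otimes\tau)(L^{Dj})=D\kappa\,m_j$ for $j\geq1$, and $(\operatorname{Tr}\otimes\tau)(L^i)=0$ if $D\nmid i$.*

*Proof.* Pad every monomial with factors $1$ to length $D$. Then $P=L_1\cdots L_D$, where $L_1$ is the block row of first letters multiplied by the coefficients, $L_2,\dots,L_{D-1}$ are block diagonal, and $L_D$ is the block column of last letters. Let $L$ have $L_i$ in block position $(i,i+1)$, with indices modulo $D$. The diagonal blocks of $L^i$ vanish unless $D\mid i$. Those of $L^{Dj}$ are cyclic rotations of $(L_1\cdots L_D)^j$. ∎

For $u\in\mathbb C$, $b\in M_N(\mathbb C)$ and $y\in Y$, put $\eta(b)=\sum_tJ_tbJ_t$ and
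$$H(u,b,y)=1-u\Lambda(y)-u\,\eta(b)\otimes I_\ell,\qquad \mathcal R(u,b,y)=u\,(\mathrm{id}\otimes\operatorname{tr})\big[H(u,b,y)^{-1}\big].$$
For a configuration $\rho$, consider the Dyson equation
$$b=\int\mathcal R(u,b,y)\,d\rho(y).\tag{5.1}$$
This is a rational system whose Jacobian in $b$ is the identity at $u=0$. So it has a unique solution $b_\rho(u)$ holomorphic near $0$, and this solution is algebraic over $\mathbb C(u)$. By iteration, its Taylor coefficients are polynomials in the weights and the blocks. Define
$$F_\rho(y)=\det H(u,b_\rho(u),y),\qquad \Phi_\rho=-\kappa\sum_{j\ge1}\frac{m_j(\rho)}{j}\,u^{Dj}.$$
Then $F_\rho(y)$ is a polynomial of degree at most $N\ell$ in $y$. Its coefficients are algebraic functions of $u$, and it equals $1$ at $u=0$.

**Lemma 5.2.** *For every configuration $\rho$ and all $y,y'\in Y$,*
$$\Phi_\rho=\frac1\ell\int\log F_\rho\,d\rho+\frac12\operatorname{Tr}\big(b_\rho\,\eta(b_\rho)\big),\tag{5.2}$$
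$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Phi_{\rho+\varepsilon(\delta_y-\delta_{y'})}=\frac1\ell\log\frac{F_\rho(y)}{F_\rho(y')}.\tag{5.3}$$

*Proof.* Let $\Psi(u,b)=\ell^{-1}\int\log\det H\,d\rho+\frac12\operatorname{Tr}(b\,\eta(b))$. The form $\operatorname{Tr}(b\,\eta(b'))$ is symmetric. So the derivative of $\Psi$ in $b$, in the direction $b'$, is
$$\operatorname{Tr}\Big[\Big(b-\int\mathcal R\,d\rho\Big)\eta(b')\Big],$$
which vanishes at $b_\rho$. Hence (5.3) follows from (5.2).

The Taylor coefficients in (5.2) are polynomials on $\Theta_k$, so it suffices to prove (5.2) on $\Theta_k^+$. Put $Q=u(1-uL)^{-1}$ and $b=(\mathrm{id}\otimes\tau)Q$. Let $\mathbb E_a$ be the entrywise conditional expectation onto the algebra generated by $a$. The Schwinger–Dyson equation for semicircular elements [15] gives
$$\mathbb E_a[(J_t\otimes s_t)Q]=(J_tbJ_t\otimes1)\,\mathbb E_a[Q].$$
Applying this to $Q=u+uLQ$ gives $\mathbb E_a[Q]=uH(u,b,a)^{-1}$. Thus $b=b_\rho$. By stationarity and Lemma 5.1,
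$$u\frac{d}{du}\Psi(u,b_\rho)=N-\frac{\operatorname{Tr}b_\rho}{u}=-\sum_{i\ge1}u^i(\operatorname{Tr}\otimes\tau)(L^i)=u\frac{d\Phi_\rho}{du}.$$
Both sides of (5.2) vanish at $u=0$. ∎

The next lemma is the source of the explicit threshold.

**Lemma 5.3.**

1. *Let $C\subset Y\times Y$. Suppose that the two marginals of every configuration on $C$ with at most $n_0$ points have the same $m_j$ for all $j$. Then this holds for every configuration on $C$.*
2. *Suppose that a linear functional annihilates all Taylor coefficients of $F_\rho(\cdot)$ whenever $\rho$ has at most $n_0$ points. Then it does so for every $\rho$.*

*Proof.* Fix finitely many pairs $(y_i,y_i')$. The conclusions are polynomial identities in the weights $\beta$, so we may assume that $\beta$ is a probability vector. Put $\rho=\sum\beta_i\delta_{y_i}$ and $\rho'=\sum\beta_i\delta_{y_i'}$.

There is $\varepsilon>0$, independent of $\beta$, with the following property. For $|u|<\varepsilon$, the right side of (5.1) is a contraction of the unit ball for both $\rho$ and $\rho'$, and the logarithms in (5.2) are holomorphic.

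Fix such a $u$, and put $b=b_\rho(u)$ and $b'=b_{\rho'}(u)$. Consider the vectors
$$\big(\mathcal R(u,b,y_i),\ \log\det H(u,b,y_i),\ \mathcal R(u,b',y_i'),\ \log\det H(u,b',y_i')\big)\in\mathbb R^{4N^2+4}.$$
By Carathéodory's theorem, their $\beta$-average is also their average under a probability vector $\tilde\beta$ with at most $n_0$ nonzero entries. By uniqueness of the fixed points, replacing $\beta$ by $\tilde\beta$ changes neither $b$ nor $b'$. It therefore leaves $F_\rho(\cdot)$, $\Phi_\rho$ and $\Phi_{\rho'}$ unchanged at this $u$. Since $u$ was arbitrary, both claims follow. ∎

### 5.2. The symmetry group

Let $V$ be the span of the Taylor coefficients of $F_\rho(\cdot)$, over all configurations $\rho$. Then $\dim V\le r$. Let $q\colon Y\to V^*$ be the evaluation map, and let $X$ be the Zariski closure of $q(Y)$. The coordinate ring of the irreducible variety $X$ is the algebra $\mathcal A$ generated by $V$.

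**Lemma 5.4.** *The unital algebra $\mathcal A$ is generated by the sections $M_j(\cdot,y_2,\dots,y_{n_j})$. Moreover $M_j\in\mathcal A^{\otimes n_j}$.*

*Proof.* The coefficients of $F_\rho(\cdot)$ and those of $\log F_\rho(\cdot)$ generate the same algebra. By (5.3), the latter span, modulo constants, the same space as the functions $\int M_j(\cdot,y_2,\dots,y_{n_j})\,d\rho^{\otimes(n_j-1)}$. By polarization, as $\rho$ varies this is the span of the sections. Finally, a symmetric tensor lies in the tensor power of the span of its sections. ∎

Thus $M_j$ is a polynomial on $X^{n_j}$, the functionals $m_j$ are defined for configurations on $X$, and $m_j(\rho)=m_j(q_*\rho)$.

**Definition 5.5.** The *symmetry group* is
$$\mathcal G=\{g\in GL(V^*)\mid gX=X,\ \ m_j(g_*\rho)=m_j(\rho)\text{ for all }j\text{ and all configurations }\rho\text{ on }X\}.$$

This is a Zariski closed subgroup. By polarization, the second condition says that $g$ preserves every $M_j$.

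### 5.3. Residues

Fix $k\ge k_0$, and note that $k\ge\max(10,2r)$. Fix a countable field $\mathbb K\subset\mathbb C$ over which $P$, $L$, a basis of $V$, the variety $X$ and all the polynomials $M_j$ on $X^{n_j}$ are defined.

Call $\theta\in\Theta_k$ *generic* if $\alpha_1,\dots,\alpha_{k-1}$ and the entries of the $y_i$ are algebraically independent over $\mathbb K$. Almost every point of $\Theta_k^+$ is generic. For generic $\theta$, the numbers $\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$. Any two generic points are conjugate under $\operatorname{Aut}(\mathbb C/\mathbb K)$.

Let $\theta$ be generic, and put $F_i=F_\theta(y_i)$. Take a finite extension of $\mathbb C(u)$ inside $\mathbb C((u))$ that contains the entries of $b_\theta$. It is the function field of a compact Riemann surface. By (5.2), the differential $d\Phi_\theta$ is meromorphic on this surface, and at every point $p$,
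$$\operatorname{res}_p d\Phi_\theta=\frac1\ell\sum_i\alpha_i\operatorname{ord}_pF_i .\tag{5.4}$$
Let $e_p$ be the ramification index of $u$ at $p$, and define the finite set
$$E=\big\{e_p^{-1}(\operatorname{ord}_pF_1,\dots,\operatorname{ord}_pF_k)\ \big|\ p\text{ a point of the surface}\big\}\subset\mathbb Q^k .$$
Neither $E$ nor the set of numbers $e_p^{-1}\operatorname{res}_pd\Phi_\theta$ changes when the field is enlarged. In particular, the latter set depends only on the moments. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 5.6.**

1. *The set $E$ is the same for all generic $\theta$, and it is $\mathfrak S_k$-invariant.*
2. *Each $v\in E$ attains its minimum in more than $k-r$ coordinates.*
3. *The set $E$ contains a nonconstant vector, and $E\cup\{\mathbf 1\}$ spans $\mathbb Q^k$.*
4. *Every element of $GL_k(\mathbb Q)$ that preserves $E$ and fixes $\mathbf 1$ is a permutation matrix.*

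*Proof.* (1) An automorphism $\sigma$ of $\mathbb C/\mathbb K$ acts on Laurent series coefficientwise. It gives an isomorphism between the function fields for $\theta$ and $\sigma\theta$ that fixes $u$ and matches the functions $F_i$. It therefore preserves orders and ramification indices. Relabelling the blocks gives another generic point, which proves the invariance.

(2) Divide the polynomial $F_\theta(\cdot)$ by one of its coefficients of least order at $p$, and evaluate at $p$. This gives a nonzero complex polynomial $\bar F$ of degree at most $N\ell$ on $Y$. The order of $F_i$ is at least that least order, with equality exactly when $\bar F(y_i)\ne0$. A nonzero polynomial of degree at most $N\ell$ cannot vanish at $r$ of the blocks, because the corresponding $r\times r$ evaluation determinant is nonzero at generic points.

(3) Suppose that all vectors of $E$ are constant. Then each $F_i/F_k$ has no zeros or poles, so it equals $1$. By (5.3), the derivatives of the $m_j$ in the weights vanish at $\theta$, and hence on all of $\Theta_k$. Take $y_k=0$. We find that every configuration with at most $k-1$ points has the same moments as $\delta_0$. By Lemma 5.3(1), applied to $Y\times\{0\}$, the model is trivial, a contradiction. The spanning statement follows because $\mathfrak S_k$ acts irreducibly on $U=\{v\mid\sum v_i=0\}$.

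(4) By (1) and (3), these linear maps form a finite group $\Gamma\supset\mathfrak S_k$. A $\Gamma$-invariant complement of $\mathbb Q\mathbf 1$ must be $U$. The $\mathfrak S_k$-invariant inner product on $U$ is unique up to scale, so $\Gamma$ acts orthogonally on $U$.

The reflections in $\Gamma$ generate an irreducible finite reflection group of rank $k-1\ge9$ that contains $\mathfrak S_k$. By the classification [13], it has type $A_{k-1}$, $B_{k-1}$ or $D_{k-1}$. The last two lie in $(\mathbb Z/2)^{k-1}\rtimes\mathfrak S_{k-1}$, which cannot contain the simple alternating group of degree $k$. So the reflections generate $\mathfrak S_k$. Hence $\Gamma$ preserves the root system $A_{k-1}$, and $\Gamma|_U\subset\pm\mathfrak S_k$.

If $\Gamma$ contained an element acting as $-1$ on $U$, then for a nonconstant $v\in E$ some vector $c\mathbf 1-v$ would lie in $E$. By (2), $v$ would attain both its minimum and its maximum in more than $k-r\ge k/2$ coordinates. This is impossible. ∎

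**Proposition 5.7.** *Let $\theta=(\alpha,y)$ be generic, and let $\theta'=(\alpha',y')\in\Theta_k$ have the same moments. After relabelling, $\alpha'=\alpha$. Moreover, for **all** $\beta\in\mathbb C^k$ with $\sum\beta_i=1$, and all $i$ and $j$,*
$$m_j(\beta,y')=m_j(\beta,y),\qquad F_{(\beta,y')}(y_i')=F_{(\beta,y)}(y_i).\tag{5.5}$$

*Proof.* Put $\mathbb F=\mathbb K(m_1(\theta),m_2(\theta),\dots)$. We use the fact that any subfield of $\mathbb C$ is the fixed field of the automorphisms of $\mathbb C$ that fix it.

*Step 1: the symmetric functions of the weights lie in $\mathbb F$.* Let $\sigma\in\operatorname{Aut}(\mathbb C/\mathbb F)$. Then $\sigma\theta$ is generic and $\Phi_{\sigma\theta}=\Phi_\theta$. By (5.4) and Lemma 5.6(1),
$$\{\langle v,\sigma\alpha\rangle\mid v\in E\}=\{\langle v,\alpha\rangle\mid v\in E\},$$
where the pairing is bilinear. Also $\langle\mathbf 1,\sigma\alpha\rangle=\langle\mathbf 1,\alpha\rangle=1$. By Lemma 5.6(3), the entries of $\alpha$ and of $\sigma\alpha$ are two bases of the same $\mathbb Q$-vector space. So there is $\pi\in GL_k(\mathbb Q)$ with $\langle v,\sigma\alpha\rangle=\langle\pi v,\alpha\rangle$ for all $v$. This map preserves $E$ and fixes $\mathbf 1$. By Lemma 5.6(4), $\sigma$ permutes the weights.

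*Step 2: the Taylor coefficients of each $F_i$ lie in $\mathbb F(\alpha)$.* Let $\sigma$ fix $\mathbb F(\alpha)$. Apply (5.4) to $\theta$ and $\sigma\theta$ on a common Riemann surface. At every point $p$,
$$\sum_i\alpha_i\operatorname{ord}_p(F_i^\sigma/F_i)=0 .$$
By linear independence, every order vanishes. So $F_i^\sigma/F_i$ is constant, and its value at $u=0$ is $1$.

*Step 3: differentiation in the weights.* For $i<k$, let $\partial_i=\partial/\partial\alpha_i$ act on the rational function field $\mathbb K(\theta)$, with $\alpha_k=1-\sum_{i<k}\alpha_i$. By (5.3) and Step 2, $\partial_im_j\in\mathbb F(\alpha)$. Hence the field $\mathbb F(\alpha)$ is stable under every $\partial_i$. It therefore contains all higher derivatives, in the weights, of the $m_j$ and of the coefficients of the $F_i$.

*Step 4: passage to $\theta'$.* Let $h$ be a polynomial on $\Theta_k$ over $\mathbb K$ with $h(\theta)\in\mathbb F$. There are polynomials $U_1,U_2$ over $\mathbb K$ in finitely many moments such that $hU_1=U_2$ and $U_1\ne0$ at $\theta$. Since $\theta$ is generic, the equation holds on all of $\Theta_k$. Hence $h(\theta')=h(\theta)$.

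By Step 1, we may now relabel so that $\alpha'=\alpha$. The same argument, with $U_1,U_2$ allowed to depend on the weights, then applies whenever $h(\theta)\in\mathbb F(\alpha)$. So all the derivatives in Step 3 agree at $\theta$ and $\theta'$. Taylor's formula in $\beta-\alpha$ gives (5.5). ∎

### 5.4. Proofs of the identification theorems

We need one observation about a generic $\theta$.

$(*)$ *If $\mathbb K'$ is generated over $\mathbb K$ by at most $r^2$ numbers, then some $n_0$ of the blocks have jointly algebraically independent entries over $\mathbb K'$.*

To see this, go through the blocks in order. Discard a block if its entries are algebraically dependent over the field generated by $\mathbb K'$ and all earlier blocks. Each discarded block lowers the total transcendence degree over $\mathbb K'$ by at least one. So at most $r^2$ blocks are discarded.

*Proof of Theorem 4.1.* Take $q$ and $\mathcal G$ from Section 5.2. Part (1) follows from Lemma 5.4 and Definition 5.5, since compactly supported laws are determined by their moments.

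For (2), first let $\theta$ be generic, and let $\theta'\in\Theta_k$ have the same moments. Relabel as in Proposition 5.7.

We claim that the Taylor coefficients of $F_{(\beta,y)}(\cdot)$, as $\beta$ varies, span $V$. Let $\lambda\in V^*$ annihilate them. By $(*)$, some $n_0$ blocks are algebraically independent over the field generated by $\mathbb K$ and the coordinates of $\lambda$. So $\lambda$ annihilates the coefficients of $F_\rho(\cdot)$ for every configuration with at most $n_0$ points. By Lemma 5.3(2), $\lambda=0$.

Define $\pi,\pi'\colon\mathbb C^k\to V^*$ by
$$\pi(c)=\sum_ic_i\,q(y_i),\qquad \pi'(c)=\sum_ic_i\,q(y_i').$$
The map $\pi$ is onto, because no nonzero element of $V$ vanishes at all the $y_i$. If $\pi'(c)=0$, then (5.5) gives $\sum_ic_iF_{(\beta,y)}(y_i)=0$ for all $\beta$, and the claim gives $\pi(c)=0$. Thus $\ker\pi'\subset\ker\pi$. Comparing dimensions, the two kernels are equal and $\pi'$ is onto. Hence there is $g\in GL(V^*)$ with
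$$q(y_i')=g\,q(y_i)\qquad(i=1,\dots,k).$$

We show that $g\in\mathcal G$. By $(*)$, some $n_0$ blocks are algebraically independent over the field generated by $\mathbb K$ and the entries of $g$. For one such block we have $g\,q(y_i)\in X$, so $g\,q(Y)\subset X$. Since $X$ is irreducible, $gX=X$. Next, apply (5.5) to weights supported on these $n_0$ blocks. By algebraic independence and density, $m_j(g_*\rho)=m_j(\rho)$ for every configuration on $X$ with at most $n_0$ points.

Now apply Lemma 5.3(1) to $C=\{(x,x')\in Y\times Y\mid q(x')=g\,q(x)\}$. It removes the bound on the number of points for configurations on $q(Y)\cap g^{-1}q(Y)$. This set is dense in $X$, because $q(Y)$ contains a dense open subset of $X$. So $g\in\mathcal G$, and $\theta'\sim\theta$.

Finally, by Hilbert's basis theorem, equality of all moments on $\Theta_k\times\Theta_k$ is equivalent to equality of finitely many. By Chevalley's theorem, the set of $\theta\in\Theta_k$ such that every $\theta'$ with the same moments satisfies $\theta'\sim\theta$ is constructible. It contains the generic points, which are Zariski dense. It therefore contains a nonempty set $\{\Delta\ne0\}$. ∎

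*Proof of Theorem 4.2.* By Lemma 5.4, $\mathcal A\subset\mathbb C[x]$ is generated by real polynomials, not all constant. By the polynomial form of Lüroth's theorem [20], its fraction field is $\mathbb C(f)$ for a polynomial $f$. This polynomial is unique if we take it monic with $f(0)=0$, so it is real. Since $\mathbb C(f)\cap\mathbb C[x]=\mathbb C[f]$, we can write
$$M_j(x_1,\dots,x_{n_j})=\tilde M_j(f(x_1),\dots,f(x_{n_j})).$$
Let $\mathcal H$ be the group of real affine bijections of the line that preserve all the $\tilde M_j$.

Some $\tilde M_j$ is nonconstant. Its top homogeneous part shows that the slope of each $h\in\mathcal H$ is a root of unity, hence $\pm1$. A polynomial invariant under one nonzero translation of all its variables is invariant under every such translation. This proves (1). Part (2) holds because (3.1) is valid for all compactly supported $\rho$.

For (3), write $q=\tilde q\circ f$. The ring $\mathbb C[f]$ is integral over $\mathcal A$ and has the same fraction field. So $\tilde q\colon\mathbb C\to X$ is the normalization of the curve $X$. Each $g\in\mathcal G$ lifts to an automorphism $h$ of $\mathbb C$, which is affine and preserves the $\tilde M_j$.

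Choose $\Delta$ so that the $f(y_i)$ are distinct and the $q(y_i)$ are smooth points of $X$. The points $g\,q(y_i)$ are then smooth too, and each has only one preimage under $\tilde q$. Thus $q(y_i')=g\,q(y_i)$ implies $f(y_i')=h(f(y_i))$. The map $h$ sends two distinct real points to real points, so $h\in\mathcal H$.

For (4), note that $m_j(\delta_x)=\tilde M_j(f(x),\dots,f(x))$. The hypothesis forces $\deg f=1$. Each $h\in\mathcal H$ then fixes a generating set of $\mathbb C(x)$, so it is the identity. ∎

*Proof of Theorem 4.3.* For almost every $P$, the coefficients of all monomials of degree at most $D$ are algebraically independent over $\mathbb Q$. Let $x\in Y$ be a Hermitian tuple whose entries are algebraically independent over them. Our assumption on $m$ and $\ell$ makes $x$ irreducible.

We claim that a Hermitian tuple $x'$ with $m_j(\delta_{x'})=m_j(\delta_x)$ for all $j$ is unitarily conjugate to $x$. The claim shows that the model is not trivial. The theorem then follows from (5.5), with $\beta$ a coordinate vector.

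Suppose that $x'$ is not conjugate to $x$. Then the $*$-algebra generated by $x\oplus x'$ contains $1\oplus0$. This algebra has dimension at most $2\ell^2$, so it is spanned by words of length less than $2\ell^2$. Hence there is a polynomial $p$ of degree less than $2\ell^2$ with $p(x)=1$ and $p(x')=0$.

For $0\le i\le m\ell^2$, the polynomial $Q_i=p(a)s_1^i$ has degree at most $D$. By algebraic independence, there is a derivation $\partial_i$ of the field $\mathbb C$ that kills the entries of $x$ and sends the coefficients of $P$ to those of $Q_i$. The moments are polynomials over $\mathbb Q$ in the coefficients of $P$ and the entries of the block. Applying $\partial_i$ to $m_j(\delta_x)=m_j(\delta_{x'})$ gives
$$j\,\tau\big(s_1^i\,P(x,s)^{j-1}\big)=\big\langle\nabla_{x'}\,m_j(\delta_{x'}),\ \partial_ix'\big\rangle .$$
On the right, the term coming from $Q_i$ vanishes because $p(x')=0$.

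Since $\dim Y=m\ell^2$, the square matrix $\big(\tau(s_1^iP(x,s)^{j})\big)_{0\le i,j\le m\ell^2}$ must be singular. Its determinant is a polynomial over $\mathbb Q$ in $(P,x)$. At $P=s_1$ it is a Hankel determinant of the semicircle law, which is positive. This contradicts algebraic independence. ∎

### 5.5. Proof of the estimation theorem

Choose $R$ so that every $\mu_\vartheta$ with $\vartheta\in\Theta^{B+1}$ is supported in $[-R,R]$, and so that the same holds for $\nu_d$ with probability tending to one. Put
$$p_\vartheta=K_\gamma*\mu_\vartheta,\qquad \|p\|^2=\int p(x)^2(1+x^2)\,dx .$$
Uniformly in $\vartheta$, we have $c\le(1+x^2)p_\vartheta(x)\le C$.

*Step 1: smoothness.* Expand in Chebyshev polynomials:
$$K_\gamma(x-t)=\sum_ic_i(x)T_i(t/R)\qquad(|t|\le R).$$
Analyticity in $t$ gives $|c_i(x)|\le Ce^{-ci}/(1+x^2)$. The function $\vartheta\mapsto\int T_i(t/R)\,d\mu_\vartheta(t)$ is a polynomial of degree $O(i)$, bounded by $1$ on the convex body $\Theta^{B+1}$. By Markov's inequality for polynomials, its derivatives of each fixed order grow at most polynomially in $i$. Therefore $\vartheta\mapsto p_\vartheta$ is smooth for the norm $\|\cdot\|$.

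The same bound shows that each directional derivative $\partial_v\mu_\vartheta$ is a compactly supported distribution, with $\partial_vp_\vartheta=K_\gamma*\partial_v\mu_\vartheta$. The Fourier transform of $K_\gamma$ has no zeros. So $\partial_vp_\vartheta=0$ if and only if $\partial_vm_j(\vartheta)=0$ for all $j$.

*Step 2: an inverse bound.* Let $w=(m_{j_1},\dots,m_{j_\varrho})$ be a maximal algebraically independent family of moments on $\Theta_k$. The Jacobian of all the moments has rank at most $\varrho$ everywhere. The critical values of $w$ lie in an algebraic hypersurface, and we choose $\Delta$ so that $w(\theta)$ avoids it.

By Theorem 4.1, $[\theta]=\{\theta'\mid p_{\theta'}=p_\theta\}$. Each $\theta'\in[\theta]\cap\Theta^B$ has positive weights, so it is interior to $\Theta^{B+1}$. It is also a regular point of $w$. Complete $w$ to real local coordinates $(w,w')$ there. By Step 1, $p_\vartheta$ depends locally on $w$ alone, and it is an immersion in $w$. So near $\theta'$,
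$$\operatorname{dist}(\vartheta,[\theta])\le C\|p_\vartheta-p_\theta\|.\tag{5.6}$$
By compactness, (5.6) holds on all of $\Theta^B$.

*Step 3: the random error.* Let $\theta_d=((\ell d_i/d)_i,y)$. Collins, Guionnet and Parraud [8, Theorem 1.1] prove that, for a fixed polynomial with matrix coefficients and deterministic matrices of bounded norm,
$$\Big|\mathbb E\int\varphi\,d\nu_d-\int\varphi\,d\mu_{\theta_d}\Big|\le C\|\varphi\|_{C^6}\,d^{-2}.$$
Take $\varphi(t)=e^{\mathrm i\xi t}$. As a function of $S$, the integral $\int\varphi\,d\nu_d$ has Hilbert–Schmidt gradient of norm at most $C|\xi|(1+\max_t\|S_t\|)^Dd^{-1/2}$. The Gaussian Poincaré inequality has constant $1/d$, and the moments of $\|S_t\|$ are bounded. So the variance is at most $C\xi^2d^{-2}$. In terms of Fourier transforms, we conclude that
$$\Xi_d:=\int\frac{|\hat\nu_d(\xi)-\hat\mu_{\theta_d}(\xi)|}{(1+|\xi|)^8}\,d\xi\qquad\text{satisfies}\qquad\mathbb E\,\Xi_d=O(1/d).$$

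*Step 4: the minimizer.* Put $\delta=\|p_{\hat\theta_d}-p_{\theta_d}\|$ and $h=K_\gamma*\log(p_{\hat\theta_d}/p_{\theta_d})$. Minimality gives $\int h\,d\nu_d\ge0$. Relative entropy dominates the squared Hellinger distance, so
$$c\,\delta^2\le\int p_{\theta_d}\log\frac{p_{\theta_d}}{p_{\hat\theta_d}}\,dx=-\int h\,d\mu_{\theta_d}\le\int h\,d(\nu_d-\mu_{\theta_d}).$$
We have $|\log(p_{\hat\theta_d}/p_{\theta_d})|\le C(1+x^2)|p_{\hat\theta_d}-p_{\theta_d}|$. Hence $h$ and its first eight derivatives are $O(\delta)$ on $[-R-1,R+1]$.

Multiply $h$ by a smooth cutoff equal to $1$ on $[-R,R]$, and use Fourier inversion. When $\nu_d$ is supported in $[-R,R]$, the last integral is at most $C\delta\,\Xi_d$. Thus $\delta=O_{\mathbb P}(1/d)$. Step 1 gives $\|p_{\theta_d}-p_\theta\|=O(1/d)$, and (5.6) completes the proof of Theorem 4.4. ∎

## 6. Examples and Discussion

### 6.1. One matrix

All four groups of Theorem 4.2 occur. Below, $c$ is a standard circular element and $b=i[a,s_1]$.

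| $P$ | $f(x)$ | $\mathcal H$ | a moment of $P$ |
|---|---|---|---|
| $a+s$ or $c^*ac$ | $x$ | trivial | $m_1=\tau(a)$ |
| $(a+c)^*(a+c)$ | $x^2$ | trivial | $m_1=\tau(a^2)+1$ |
| $as+sa$ | $x$ | $\{\pm\mathrm{id}\}$ | $m_2=2\tau(a^2)+2\tau(a)^2$ |
| $b\,[s_2,[s_2,a]]\,b$ | $x$ | translations | $m_1=2\tau((a-\tau(a))^3)$ |
| $i[a,s]$ | $x$ | all isometries | $m_2=2\tau(a^2)-2\tau(a)^2$ |

In each row, the stated invariances are immediate. The listed moment and its sections exclude any others.

**Finite support.** The law of $i[a,s]$ depends only on the even free cumulants of $a$ [16]. Let $\check\rho_2$ be the reflection of $\rho_2$. Then $\rho_1\boxplus\rho_2$ and $\rho_1\boxplus\check\rho_2$ give the same spectrum. They are not isometric if $\rho_1$ and $\rho_2$ both have nonzero third cumulants. So Theorem 4.2(3) fails for general measures.

**Genericity.** Let $P=(a^2-1)+s\,a(a^2-1)\,s$. Its first three free cumulants at $\delta_x$ generate $\mathbb C(x)$, so $f(x)=x$ and $\mathcal H$ is trivial. Nevertheless, an atom of $a$ at $1$ can be moved to $-1$ without changing the law.

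**The threshold.** Let $P=Q^*Q$, where
$$Q=\sum_\pi\operatorname{sgn}(\pi)\,a^{\pi(0)}s_1a^{\pi(1)}\cdots s_ka^{\pi(k)}$$
and $\pi$ runs over the permutations of $\{0,\dots,k\}$. Then $m_1(\rho)=\int\prod_{i<j}(x_i-x_j)^2\,d\rho^{\otimes(k+1)}$. So the model is not trivial, but $P=0$ whenever $a$ has at most $k$ eigenvalues. No threshold works for all polynomials.

**The rate.** For $P=a+s$, shifting $A$ by $\varepsilon I$ changes the law of $W$ by relative entropy $d^2\varepsilon^2/2$. So the rate $1/d$ cannot be improved in general, even if the whole matrix is observed.

### 6.2. Covariances of a mixture

Let $Z_1,\dots,Z_m$ be independent $d\times d$ complex Ginibre matrices, and let
$$W=\sum_{t=1}^mA_tZ_tZ_t^*A_t .$$
Up to a factor, this is the pooled sample covariance matrix of $m$ Gaussian classes with covariances $A_t^2$. For a block $y=(y^1,\dots,y^m)$, put $C_t=(y^t)^2$ and
$$\chi_y(x)=\det\Big(x_0-\sum_tx_tC_t\Big).$$

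**Proposition 6.1.** *For this model, let $k\ge k_0$, $\theta,\theta'\in\Theta_k^+$ and $\Delta(\theta)\ne0$. Then $\mu_{\theta'}=\mu_\theta$ if and only if, after relabelling the blocks and applying one common permutation of the classes, $\alpha_i'=\alpha_i$ and $\chi_{y_i'}=\chi_{y_i}$ for all $i$.*

*Proof.* By [6], the Cauchy transform is $\int\operatorname{tr}G_y\,d\rho$, where
$$G_y=\Big(z-\sum_tw_tC_t\Big)^{-1},\qquad \frac1{w_t}=1-\int\operatorname{tr}(C_tG_y)\,d\rho .$$
Write $w_\rho(z)$ for the solution near $z=\infty$. As in Lemma 5.2,
$$\log z-\sum_j\frac{m_j}{jz^j}=\frac1\ell\int\log\chi_y(z,w_\rho)\,d\rho+\sum_t(w_t-1-\log w_t),$$
and the right side is stationary in $w$. So the first variation in $\rho$ is $\ell^{-1}\log\chi_y(z,w_\rho(z))$.

The points $(z,w_\rho(z))$ are Zariski dense in $\mathbb C^{m+1}$. Indeed, for one scalar block $C_t=c_tI$ and large $z$, the map $c\mapsto w$ is locally invertible at $c=0$. By Lemma 5.4, $\mathcal A$ is therefore generated by the coefficients of $\chi_y$. We identify $X$ with the closure of the set of these forms. It contains the powers $(x_0-c\cdot x)^\ell$, which span all forms of degree $\ell$.

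Let $g\in\mathcal G$. Since $g$ preserves first variations, for each $\rho$ and large $z$ there is a constant $\lambda$ with
$$(g\chi)(z,w_{g_*\rho})=\lambda\,\chi(z,w_\rho)\qquad\text{for all }\chi\in X .$$
By density, $g$ is the restriction of a linear automorphism of the space of forms, whose transpose preserves the Veronese variety of point evaluations. Hence $g\chi=\chi\circ T$ for some $T\in GL_{m+1}(\mathbb C)$.

Every form in $X$ is monic in $x_0$, so $g$ acts on the powers $(x_0-c\cdot x)^\ell$ by an affine map of $c$. The free cumulants for this scalar block are the power sums $\sum_tc_t^j$, and $g$ preserves them. So the affine map is a permutation of the coordinates, and this determines $g$. Conversely, permuting the classes preserves the law. Now apply Theorem 4.1. ∎

Reichstein and Vistoli [18] show that for $m\ge3$, a general tuple $(C_1,\dots,C_m)$ shares its form $\chi$ with only finitely many conjugacy classes. With three or more classes, the pooled spectrum therefore determines each generic block of covariances up to unitary conjugation and finitely many choices. For $m=2$ and $\ell\ge3$ this fails: conjugacy classes of pairs have dimension $\ell^2+1$, whereas the forms have only $\ell(\ell+3)/2$ parameters.

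## 7. Conclusion

For every nontrivial polynomial model, a generic signal with sufficiently many blocks is determined by one limiting spectrum, up to the symmetries of the polynomial and among signals with no more blocks. For complex Gaussian noise, minimizing the Cauchy cross-entropy recovers it at the rate $1/d$.

Three questions remain open. First, the proof uses generic proportions, and it does not cover equal multiplicities. Second, we have not excluded competitors with more than $k$ blocks, and we do not expect our value of $k_0$ to be sharp. Lastly, Theorem 4.4 concerns a global minimizer at fixed $k$. It does not show that gradient descent finds this minimizer, nor how the constant grows with $k$.
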